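# On the Number of Structural Zeros in Graphical Models with a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how degenerate an explanation of a two-way table by a hidden variable with $r$ states can be made. The explanations of a regular table of rank $r$ form a space of dimension $r(r-1)$, which suggests that one of them has $r(r-1)$ zero probabilities. We prove that this holds for every table if and only if $r\le3$. In general $\lfloor r^2/2\rfloor$ zeros can always be obtained, while open sets of tables admit no more than $\frac23r^2+O(r)$. The number that can be guaranteed differs by at most $5r$ from the least number of zeros in a unique nonnegative matrix factorisation of rank $r$. For $r=4$ this least number is eleven.

## 1 Introduction

When a variable in a Bayesian network is never observed, many values of the parameters fit the data equally well. Those lying on the boundary of the parameter space are of particular interest. They are the easiest to interpret, since each zero excludes a combination of states, and they lie where the posterior is most affected by the tails of the prior.

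Settimi and Smith (1998) examined this boundary for the graph $Y_1\to Y_2\to Y_3$, where $Y_2$ is hidden and has $r$ states. They found an unidentifiable space of dimension $r(r-1)$, and observed that it always contains a distribution with zeros. For $r=2$ they used its two dimensions to produce two zeros. They also raised the possibility of placing the prior on such boundary distributions. We ask how far into the boundary one can go without losing any table of the model. In particular, can every unidentifiable dimension be exchanged for a zero? This would be so if the unidentifiable space were a polytope, but its faces are curved and it need not have a vertex.

The topology of this space was studied by Mond et al. (2003), and the case $r=3$ is described in detail there and in Kubjas et al. (2015). Zeros have mainly been counted in connection with the uniqueness of nonnegative matrix factorisations. A necessary condition of Laurberg et al. (2008) requires at least $2r$ zeros, whereas the sufficient condition of Huang et al. (2014) requires at least $2r(r-1)$ (see Gillis and Rajkó 2023).

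The work closest to ours is that of Krone and Kubjas (2021). They show that a factorisation which is infinitesimally rigid, i.e. isolated already by the linearised constraints, has at least $r(r-1)+1$ zeros. They also give a unique factorisation of rank four which is not infinitesimally rigid, so their bound does not apply to uniqueness itself. We know of no earlier quadratic lower bound valid for all unique factorisations, and of no earlier example with fewer than $r(r-1)$ zeros.

Here we give both, and show that the two counting problems have the same answer up to a term linear in $r$. The dimension count fails for every $r\ge4$. For large $r$ the fraction of it that can be guaranteed lies between one half and two thirds. We do not determine the exact fraction.

## 2 Geometry of the sparsest explanations

Let $Y_1,Y_2,Y_3$ have $r_1,r,r_3$ states, with $2\le r\le\min(r_1,r_3)$, and let $P$ be the table $p(Y_1,Y_3)$. Under $Y_1\perp\!\!\!\perp Y_3\mid Y_2$ we have $P=AB$, where $A=p(Y_1|Y_2)$ and $B=p(Y_2,Y_3)$. The total mass of $P$ plays no role, so any nonnegative matrix will be called a table. We write $e_j$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $\langle M,M'\rangle=\sum M_{ij}M'_{ij}$.

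**Definition 1** An *explanation* of $P$ is a pair of nonnegative matrices $A$, $B$, of sizes $r_1\times r$ and $r\times r_3$, with $AB=P$ and $\mathbf 1^TA=\mathbf 1^T$. Let $N$ be the total number of zero entries of $A$ and $B$. The explanation is *sparsest* if no explanation of $P$ has larger $N$. It is *unique* if all the others are obtained by relabelling the hidden states.

Since $\mathbf 1^TB=\mathbf 1^TP$, the explanations of a table form a compact set. Unless otherwise stated $P$ has rank $r$. Then $N$ is the number of zero cells in the two unobserved margins $p(Y_1,Y_2)$ and $p(Y_2,Y_3)$, and every explanation has the form

$$(AQ,\;Q^{-1}B) \tag{1}$$

for an invertible $Q$. Conversely a nonnegative pair (1) becomes an explanation, with the same zeros, when the columns of $Q$ are rescaled. It is a relabelling of $(A,B)$ exactly when $Q$ is monomial, i.e. has one nonzero entry in each row and column.

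**Definition 2** Consider the tables of rank $r$, of all sizes, that have an explanation. Let $z(r)$ be the largest integer such that each of them has an explanation with at least $z(r)$ zeros. Let $u(r)$ be the least number of zeros in a unique explanation of such a table.

An explanation of a table of lower rank can be approximated by positive pairs of full rank, and zeros are not lost in a limit. By compactness, $z(r)$ zeros can therefore be obtained for every table of the model.

**Theorem 1** *We have $z(r)=r(r-1)$ for $r=2,3$, and $z(r)<r(r-1)$ for all $r\ge4$. For every $r\ge2$,*

$$\lfloor r^2/2\rfloor\;\le\;z(r)\;\le\;\tfrac23\,r(r+10).$$

**Theorem 2** *For every $r\ge2$,*

$$z(r)\le u(r)\le z(r)+5r,\qquad \lfloor r^2/2\rfloor+2\;\le\;u(r)\;\le\;\tfrac23\,r(r+10).$$

*Furthermore $u(2)=4$, $u(3)=7$, $u(4)=11$, and $u(r)<r(r-1)$ for all $r\ge4$.*

Two of these inequalities are immediate. A unique explanation is sparsest, so $z(r)\le u(r)$. To see that $z(r)\le r(r-1)$, take $r_1=r_3=r$. The pairs $(A,B)$ depend on $2r^2-r$ parameters, and those with more than $r(r-1)$ zeros fill finitely many polyhedra of dimension less than $r^2$. Their products miss some nonsingular positive table $P$, which has the explanation $(I,P)$.

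The general lower bounds and the value $z(3)=6$ are proved in the rest of this section. The upper bounds and the values of $u(3)$, $u(4)$ are obtained in Sections 3 and 4, and the comparison $u(r)\le z(r)+5r$ in Appendix A1.

**Example 1** For $i\ne j$ take $Q=I+te_ie_j^T$. This adds $t$ times column $i$ of $A$ to column $j$, and subtracts $t$ times row $j$ of $B$ from row $i$. In a unique explanation small values of $t$ of either sign must be excluded. Hence some row of $A$ is zero at $j$ and positive at $i$, and some column of $B$ is zero at $i$ and positive at $j$. This is the condition of Laurberg et al. (2008). It gives $u(2)\ge4$, with equality for $P=I$. □

The constraints in this example are linear in $t$. They remain linear when about $r^2/4$ such moves are made together.

Let $\alpha_j$ be the number of zeros in column $j$ of $A$, and $\beta_j$ the number in row $j$ of $B$. For a nonempty proper set $S$ of hidden states, with complement $S'$, put

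$$N_S=\sum_{j\in S}\alpha_j+\sum_{j\in S'}\beta_j,\qquad d_S=|S|\,|S'|,$$

so that $N_S+N_{S'}=N$. Let $\mathcal B_S$ be the space, of dimension $d_S$, of $r\times r$ matrices supported on the rows $S'$ and the columns $S$.

Differentiating (1) at $Q=I$ in the direction $D$ attaches a linear form to each zero:

$$D\mapsto(AD)_{ij}\ \text{ if } A_{ij}=0,\qquad D\mapsto-(DB)_{jk}\ \text{ if } B_{jk}=0. \tag{2}$$

All these forms vanish on diagonal matrices. Those not counted by $N_S$ vanish on $\mathcal B_S$.

**Lemma 1** *For a sparsest explanation the forms counted by $N_S$ span the dual of $\mathcal B_S$, so that $N_S\ge d_S$. For a unique explanation $N_S\ge d_S+1$.*

**Proof** If $D\in\mathcal B_S$ then $D^2=0$, and so $(A+AD)(B-DB)=P$. Only the columns $S$ of $A$ and the rows $S'$ of $B$ are altered. The polyhedron

$$\Pi_S=\{D\in\mathcal B_S:\ A+AD\ge0,\ B-DB\ge0\}$$

contains $0$. It contains no line, because $A$ has full column rank, so each of its nonempty faces has a vertex.

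If the forms do not span, then $0$ is not a vertex. A vertex of the face on which all these forms vanish then keeps the present zeros and has at least one more. Thus the explanation is not sparsest.

If the explanation is unique then $\Pi_S=\{0\}$, since $I+D$ is not monomial for $D\neq0$. The $N_S$ homogeneous inequalities active at $0$ then have no nonzero solution in a space of dimension $d_S$. This requires $N_S\ge d_S+1$. □

For $|S|=\lfloor r/2\rfloor$ we have $2d_S=\lfloor r^2/2\rfloor$. Adding the inequalities for $S$ and $S'$ gives the general lower bounds in Theorems 1 and 2, and in particular $z(2)=2$.

Notice that from any explanation $\lfloor r^2/2\rfloor$ zeros are reached by two linear programs. We pass to a vertex of $\Pi_S$, and then to a vertex of the new polyhedron $\Pi_{S'}$. The second step does not alter the entries counted in the first.

To go further we must move along the curved faces. Call $S$ *tight* if $N_S=d_S$.

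**Lemma 2** *Let $(A,B)$ be sparsest and fix a hidden state $l$. Suppose that for each $j$ with $\beta_j>0$ there is a tight set containing neither $j$ nor $l$. Then $\alpha_l\ge r-1$.*

**Proof** Let $X$ be the compact set of explanations that vanish wherever $(A,B)$ does. They are all sparsest and have exactly the same zeros.

Suppose $\alpha_l<r-1$. Then some row $h$ of $A$ is not in the span of $\mathbf 1^TA$ and the rows vanishing at $l$. By (1) this is true throughout $X$, so we may assume that $(A,B)$ maximises $A_{hl}$ on $X$.

Near $Q=I$ the set $X$ is defined by $\mathbf 1^TQ=\mathbf 1^T$ and by the vanishing of the prescribed entries of (1). For each column of $AQ$ retain only a basis of these linear equations. We claim that the differentials of the resulting equations and of $(AQ)_{hl}$ are independent at $I$.

Take a linear relation among them. Evaluating it at $e_je_j^T$ shows that the normalising equation of each column $j\ne l$ has coefficient zero. Now restrict it to $\mathcal B_S$, where $S$ is tight and $l\notin S$. Only the forms counted by $N_S$ survive, and by Lemma 1 they are a basis of the dual, so their coefficients vanish. By hypothesis this accounts for all the zeros of $B$. Each remaining form involves one column of $D$, and within each column they are independent by construction. This proves the claim.

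By the implicit function theorem $A_{hl}$ can be increased within $X$, which is a contradiction. □

**Corollary 1** *$z(3)=6$.*

**Proof** Suppose a sparsest explanation has $N\le5$. For each $j$, either $\{j\}$ or its complement is tight. Transposing the table exchanges $N_S$ with $N_{S'}$, so we may assume that $\{1\}$ and $\{2\}$ are tight:

$$\alpha_1+\beta_2+\beta_3=\alpha_2+\beta_1+\beta_3=2 .$$

Lemma 2 with $l=3$ gives $\alpha_3\ge2$. Since $N=\alpha_3+4-\beta_3$, we have $\beta_3\ge1$ and hence $\alpha_1+\beta_2\le1$.

If $\beta_2=0$, Lemma 2 with $l=1$ and the tight set $\{2\}$ gives $\alpha_1\ge2$, which is impossible. So $\beta_2=\beta_3=1$ and $\alpha_1=0$. By symmetry $\alpha_2=0$. But then $N_{\{1,2\}}=1$, contrary to Lemma 1. □

We shall also use a hereditary property. The columns of $A$ and rows of $B$ indexed by a set $T$ of hidden states explain their own product, a table of rank $|T|$. If $(A,B)$ is sparsest, or unique, then so is this smaller explanation, since any other could be substituted for it.

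## 3 A useful construction

We now choose the forms (2) first and build the table afterwards. For each $j$ let $U_j$ and $V_j$ be subspaces of $\{a\in\mathbb R^r:a_j=0\}$. Assume there is a matrix $W$, zero on the diagonal and positive elsewhere, whose $j$th column lies in $U_j$ and whose $j$th row lies in $V_j$ for every $j$.

Choose a basis of $U_j$ whose vectors are positive outside position $j$ and sum to the $j$th column $w$ of $W$. For instance, if $w,f_2,\dots,f_d$ is any basis and $\eta>0$ is small, take the vectors $w/d+\eta f_s$ together with $w/d-\eta\sum f_s$. Choose a basis of $V_j$ in the same way.

The *slacks* of an invertible matrix $Q$ are the numbers $a^TQe_j$ and $e_j^TQ^{-1}b$, where $a$ and $b$ run through the bases of $U_j$ and $V_j$. Their sum is

$$\sigma(Q)=\langle W,\;Q+Q^{-1}\rangle. \tag{3}$$

The passage from local to global uniqueness in the next lemma is due to Krone and Kubjas (2021, Corollary 4.7). We include a short proof.

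**Lemma 3** *Suppose $I$ is isolated among the matrices with unit diagonal and nonnegative slacks. Then some table of rank $r$ has a unique explanation with exactly $\sum_j(\dim U_j+\dim V_j)$ zeros. For $r\ge3$ this table is strictly positive.*

**Proof** For $0<\varepsilon<1$ let $M_\varepsilon=(1-\varepsilon)I+(\varepsilon/r)\mathbf 1\mathbf 1^T$. Take as rows of $A$ all the basis vectors $a$ and the rows of $M_\varepsilon$. Take as columns of $B$ all the basis vectors $b$ and the columns of $M_\varepsilon$. Both matrices have rank $r$, and together they have the stated number of zeros. A row of $A$ or column of $B$ has at most one zero, so $AB$ is positive if $r\ge3$.

Suppose that for a sequence $\varepsilon\to0$ there are non-monomial matrices $Q$ for which (1) is nonnegative. The column sums of $Q$ equal those of the nonnegative invertible matrix $M_\varepsilon Q$, so we may scale them to one. Then $M_\varepsilon Q$ and $Q^{-1}M_\varepsilon$ are column stochastic, and their product tends to $I$. Along a subsequence they converge to mutually inverse stochastic matrices, which must be permutation matrices.

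After permuting and rescaling the columns of $Q$ we obtain a sequence $Q\to I$, with $Q\ne I$, unit diagonal and nonnegative slacks. This contradicts the hypothesis. Hence $(A,B)$, once normalised, is unique for all small $\varepsilon$. □

**Definition 3** A space of $r\times r$ matrices is *local* if it consists of all matrices with zero diagonal that satisfy some homogeneous linear equations, each involving a single row or a single column. It is *positive* if $\operatorname{tr}D^2>0$ for each of its nonzero elements $D$.

The following lemma shows that each dimension of such a space saves one zero. The argument is a second-order test of the kind used for frameworks by Connelly and Whiteley (1996), with $W$ in the role of the stress.

**Lemma 4** *Let $r\ge3$, and let $K$ be a positive local space on which all row and column sums vanish. Then some strictly positive table of rank $r$ has a unique explanation with*

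$$r(r-1)+1-\dim K$$

*zeros.*

**Proof** On matrices with zero diagonal the $2r$ row and column sums have rank $2r-1$. Indeed a relation among them means $\lambda_i+\mu_j=0$ for all $i\ne j$, and for $r\ge3$ this forces $\lambda_i=-\mu_j$ to be constant. We can therefore define $K$ by these $2r$ sums and $r(r-1)-\dim K-(2r-1)$ further row or column equations, independent modulo the sums.

Let $U_j$ be spanned by the coefficient vectors of the equations on column $j$, and $V_j$ by those on row $j$. Their dimensions add up to $r(r-1)+1-\dim K$, and we may take $W=\mathbf 1\mathbf 1^T-I$.

Suppose the hypothesis of Lemma 3 fails. Then there are matrices $Q=I+D$ with nonnegative slacks, where $D\ne0$ has zero diagonal and $D\to0$. Since $Q^{-1}=I-D+D^2+O(\|D\|^3)$, equation (3) gives

$$0\le\sigma(Q)=\mathbf 1^TD^2\mathbf 1-\operatorname{tr}D^2+O(\|D\|^3). \tag{4}$$

Each slack lies between $0$ and $\sigma(Q)$, so it is $O(\|D\|^2)$. But the slacks are $a^TDe_j$ and $-e_j^TDb+O(\|D\|^2)$. Hence any limit point $D_0$ of $D/\|D\|$ is a nonzero element of $K$, and in particular $D_0\mathbf 1=0$. Dividing (4) by $\|D\|^2$ yields $\operatorname{tr}D_0^2\le0$, a contradiction. □

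The tables constructed in this way are exceptional, but their lack of sparse explanations is shared by their neighbours. Following Settimi and Smith (1998), we call a table regular if it has an explanation with a strictly positive factor.

**Corollary 2** *If a table of rank $r$ has a unique explanation with $N$ zeros, then there is a nonempty set of regular tables, open in the model, none of which has an explanation with more than $N$ zeros.*

**Proof** Let $P=AB$ be the given table. If tables tending to $P$ had explanations with more than $N$ zeros, a subsequence of these would converge to such an explanation of $P$. So a neighbourhood of $P$ contains no such table.

This neighbourhood contains the products of all positive pairs close to $(A,B)$. They form an open set among the tables of rank $r$, because multiplication of full-rank factors is a submersion onto the matrices of rank $r$. □

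## 4 Some examples of unique explanations

In this section we apply the construction of Section 3. The first example is the last case in which the dimension count is correct, and the second is the first in which it fails. The third obtains a saving of quadratic order by combining many small blocks.

### 4.1 Model for $r=3$

Lemma 4 with $K=0$ gives $u(3)\le7$. For positive tables the need for seven zeros follows from Mond et al. (2003), as explained by Krone and Kubjas (2021, Example 3.2). We require it for all tables, and give a direct argument.

Suppose a unique explanation has $N\le6$. By Example 1, exactly one row $a^j$ of $A$ and one column $b^j$ of $B$ vanish at each $j$, and both are positive elsewhere.

No $D$ makes all six forms (2) positive, since $Q=I+tD$ would then give an explanation without zeros for small $t>0$. By Gordan's theorem of the alternative, a nontrivial nonnegative combination of the forms vanishes:

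$$\lambda_ja^j_i=\mu_ib^i_j=:W_{ij}\qquad(i\ne j).$$

These equations link all six coefficients $\lambda_j,\mu_i$, which are therefore all positive.

With indices modulo 3, define $D_{ii}=0$ and $D_{i,i\pm1}=\pm1/W_{i,i\pm1}$. The six forms vanish at $D$, and all off-diagonal entries of $D^2$ are positive. For small $t\neq0$ the matrix $A(I+tD)$ is thus nonnegative, while

$$e_j^T(I+tD)^{-1}b^j=t^2\,e_j^TD^2b^j+O(t^3)>0 .$$

This gives an explanation with only three zeros, contradicting uniqueness. Hence $u(3)=7$.

### 4.2 Model for $r=4$

Let $K$ be the local space defined by zero row and column sums and the three equations

$$D_{21}=D_{41},\qquad D_{32}=D_{42},\qquad D_{13}=D_{43}.$$

It consists of the matrices

$$D=\begin{pmatrix}0&-2x_2&x_3&2x_2-x_3\\ x_1&0&-2x_3&2x_3-x_1\\ -2x_1&x_2&0&2x_1-x_2\\ x_1&x_2&x_3&0\end{pmatrix},\qquad x_1+x_2+x_3=0,$$

and

$$\operatorname{tr}D^2=-2(x_1x_2+x_2x_3+x_3x_1)=x_1^2+x_2^2+x_3^2 .$$

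So $K$ is positive and has dimension two, and Lemma 4 gives $u(4)\le11$. Explicitly, up to scaling and for small $\varepsilon$, the unique explanation is

$$A=\begin{pmatrix}A_0\\ M_\varepsilon\end{pmatrix},\qquad B=\begin{pmatrix}\mathbf 1\mathbf 1^T-I&M_\varepsilon\end{pmatrix},\qquad
A_0^T=\begin{pmatrix}0&0&2&2&3&1&1\\3&1&0&0&2&2&1\\2&2&3&1&0&0&1\\1&3&1&3&1&3&0\end{pmatrix}.$$

By Corollary 2 there is an open set of regular $11\times8$ tables in the model whose explanations form a space of dimension twelve and never have twelve zeros.

For $r>4$, bordering the matrices of $K$ with zeros gives again a positive local space with zero row and column sums. Therefore

$$z(r)\le u(r)\le r(r-1)-1\qquad\text{for all } r\ge4.$$

We now show that eleven zeros are necessary when $r=4$. Suppose a unique explanation has $N\le10$. The eight numbers $\alpha_j,\beta_j$ are all at least one, leaving an excess of at most two. By the hereditary property and Section 4.1, any three hidden states carry at least seven zeros. So there are exactly two excess zeros, and they belong to different states.

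Put each of these two states in $S$ if its excess zero is in $B$, and in $S'$ if it is in $A$. Assign the other two states so that $|S|=2$. Then $N_S=4=d_S$, contrary to Lemma 1. Hence $u(4)=11$.

### 4.3 Model with many hidden states

The row and column sums in Lemma 4 cost only $2r-1$ dimensions in all, so we need not impose them on each block. Without them there is a positive local space of $4\times4$ matrices of dimension four.

Index four states by the group $\{0,1,2,3\}$ under binary addition without carry, written $\oplus$. Put $\gamma=(2,1,2)$ and $\rho=(1,2,-2)$, and let $L$ be the local space defined by

$$\sum_{g=1}^3\gamma_gD_{j\oplus g,\,j}=0,\qquad \sum_{g=1}^3\rho_gD_{j,\,j\oplus g}=0\qquad(j=0,1,2,3). \tag{5}$$

Expand $D_{j,j\oplus g}=\sum_\chi\chi(j)f_\chi(g)$ in the four characters of the group. Then (5) becomes

$$\sum_g\gamma_g\chi(g)f_\chi(g)=\sum_g\rho_gf_\chi(g)=0\quad\text{for each }\chi,$$

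and by orthogonality of the characters

$$\operatorname{tr}D^2=4\sum_\chi\sum_g\chi(g)f_\chi(g)^2 .$$

For each $\chi$ the solutions are the multiples of one vector $f$:

| $(\chi(1),\chi(2),\chi(3))$ | $f$ | $\sum_g\chi(g)f(g)^2$ |
|---|---|---|
| $(1,1,1)$ | $(-2,2,1)$ | $9$ |
| $(1,-1,-1)$ | $(6,2,5)$ | $7$ |
| $(-1,1,-1)$ | $(-2,6,5)$ | $7$ |
| $(-1,-1,1)$ | $(2,2,3)$ | $1$ |

Thus $L$ is positive and has dimension four.

Hanani (1961) proved that if $n\equiv1$ or $4\pmod{12}$, then a set of $n$ points has a family of $n(n-1)/12$ subsets of size four, called blocks, such that each pair of points lies in exactly one block. For $r\ge4$ let $n$ be the largest such integer not exceeding $r$. Then $r-n\le8$, so that

$$n(n-1)=r(r-1)-(r-n)(r+n-1)\ge r^2-17r.$$

Fix a labelling of each block by $\{0,1,2,3\}$. Consider the $r\times r$ matrices supported on the first $n$ rows and columns whose principal submatrix on every block belongs to $L$. They form a local space. Each off-diagonal position among the first $n$ states belongs, together with its transpose, to exactly one block. Hence this space has dimension $n(n-1)/3$. It is positive, because $\operatorname{tr}D^2=\sum D_{ij}D_{ji}$ is the sum of the corresponding traces over the blocks.

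Let $K$ be the subspace on which all row and column sums vanish. Then $\dim K\ge n(n-1)/3-(2r-1)$, and Lemma 4 gives

$$u(r)\le r(r+1)-\tfrac13n(n-1)\le\tfrac23\,r(r+10).$$

The last bound holds also for $r=2,3$ by the values already found. Together with Appendix A1 this completes the proofs of Theorems 1 and 2.

## 5 Conclusions

The likelihood depends on the parameters only through $P$. Whatever the data, it therefore has a global maximum with at least $\lfloor r^2/2\rfloor$ structural zeros. A prior may be confined to explanations with that many zeros without excluding any table of the model, and $z(r)$ is the exact limit of such a restriction over all table sizes. For $r\ge4$, a prior which spends all the unidentifiable dimensions on zeros can exclude an open set of regular tables.

Zeros also identify the parameters sooner than a count of equations would suggest, but the estimates may then converge slowly. Suppose a positive table has a unique explanation with $N\le r(r-1)$. There are too few forms (2) to exclude every direction, so they are all nonnegative at some $D\ne0$ with zero diagonal. For small $t>0$ the pair $(A+tAD,\;B-tDB)$ is nonnegative and has product $P-t^2AD^2B$. After normalisation the parameters have moved by an amount of order $t$, and the table by $O(t^2)$. Taking $t=m^{-1/4}$ for a sample of size $m$ keeps the Kullback–Leibler divergence between the two sampling distributions bounded. Hence no estimator converges faster than $m^{-1/4}$ uniformly near such a point.

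Two questions are left open. One is the leading constant, between $\frac12$ and $\frac23$, in the common growth of $z(r)$ and $u(r)$; we have not shown that $z(r)/r^2$ converges. The other is the value of $z(4)$, which by Appendix A2 is ten or eleven.

## Appendix

### A1 From sparsest to unique explanations

We prove that $u(r)\le z(r)+5r$. Take a table whose sparsest explanations have $z(r)$ zeros, and let $X$ be the compact set of explanations having the same zeros as one of them. Choose $(A,B)\in X$ maximising $\|A\|^2=\langle A,A\rangle$. Write $A_j$ for the columns of $A$ and put

$$g_j=A^TA_j-\|A_j\|^2\,\mathbf 1,\qquad W_{ik}=(i-k)^2 .$$

The $j$th entry of $g_j$ is zero. Let $U_j$ be spanned by:

- the rows of $A$ vanishing at $j$;
- the vector $g_j$;
- the three vectors $(i^s)_{1\le i\le r}$, $s=0,1,2$, with their $j$th entries replaced by zero.

Let $V_j$ be spanned by the columns of $B$ vanishing at $j$ and the $j$th row of $W$. These spaces satisfy the assumption of Section 3, and their dimensions add up to at most $z(r)+5r$. It remains to check the hypothesis of Lemma 3.

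Let $Q=I+D$ have unit diagonal and nonnegative slacks with sum $\sigma$, and write $Q^{-1}=I+E$. Since $D+E=-DE$, equation (3) gives

$$\sigma=-\langle W,DE\rangle=-\sum_{j,k}\Big(\sum_{i\ne j}W_{ik}Q_{ij}\Big)E_{jk}.$$

Every column of $W$ is a quadratic polynomial in $i$, so it lies in $U_j$ once its $j$th entry is replaced by zero. Each inner sum is therefore a fixed linear combination of the slacks. It follows that $\sigma\le C\sigma\|E\|$ for a constant $C$, and so all slacks vanish when $Q$ is close to $I$.

Then $(AQ,Q^{-1}B)$ vanishes wherever $(A,B)$ does and is positive elsewhere. After normalisation it is a point $(A',B')$ of $X$, with $A'_j=AQe_j/(\mathbf 1^TQe_j)$. The equations $g_j^TQe_j=0$ say that $A_j^TA'_j=\|A_j\|^2$. Hence

$$\|A'-A\|^2=\|A'\|^2-\|A\|^2\le0 .$$

So $A'=A$. The matrix $Q$ is then diagonal, and therefore equal to $I$. □

### A2 Lower bound for the model with $r=4$

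We prove that $z(4)\ge10$. Suppose a sparsest explanation has $N\le9$. In each of the three complementary pairs of two-element sets, one set is tight. These three sets meet pairwise, so they all avoid one state or all contain one state. After transposing and relabelling we may assume that they are $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.

Lemma 2 gives $\alpha_4\ge3$. Put $\alpha=\alpha_1+\alpha_2+\alpha_3$ and $\beta=\beta_1+\beta_2+\beta_3$. By the hereditary property and Corollary 1, $\alpha+\beta\ge6$. Thus $\alpha+\beta=6$, $\alpha_4=3$ and $\beta_4=0$.

Adding the three equations of tightness gives $2\alpha+\beta=12$, so that $\alpha=6$ and $\beta=0$. But Lemma 1 applied to singletons now gives $\alpha_j\ge3$ for each $j$, and hence $\alpha\ge9$. This is a contradiction. □

## References

Connelly, R. and Whiteley, W. (1996). Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.* 9, 453–491.

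Gillis, N. and Rajkó, R. (2023). Partial identifiability for nonnegative matrix factorization. *SIAM J. Matrix Anal. Appl.* 44, 27–52.

Hanani, H. (1961). The existence and construction of balanced incomplete block designs. *Ann. Math. Statist.* 32, 361–386.

Huang, K., Sidiropoulos, N. D. and Swami, A. (2014). Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Process.* 62, 211–224.

Krone, R. and Kubjas, K. (2021). Uniqueness of nonnegative matrix factorizations by rigidity theory. *SIAM J. Matrix Anal. Appl.* 42, 134–164. Numbering as in arXiv:1902.02868.

Kubjas, K., Robeva, E. and Sturmfels, B. (2015). Fixed points of the EM algorithm and nonnegative rank boundaries. *Ann. Statist.* 43, 422–461.

Laurberg, H., Christensen, M. G., Plumbley, M. D., Hansen, L. K. and Jensen, S. H. (2008). Theorems on positive data: on the uniqueness of NMF. *Computational Intelligence and Neuroscience*, article 764206.

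Mond, D., Smith, J. Q. and van Straten, D. (2003). Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proc. R. Soc. Lond. A* 459, 2821–2845.

Settimi, R. and Smith, J. Q. (1998). On the geometry of Bayesian graphical models with hidden variables. *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence*, 472–479.
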